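# An argumentation system for conflict-minimal reasoning about unnamed objects

Claude

*Autonomous unpublished manuscript*

## Abstract

Conflict-minimal three-valued interpretations make it possible to draw sensible conclusions from an inconsistent ontology. Qiao and Roos characterized these conclusions by the stable extensions of an argumentation framework, for the logic $\mathcal{ALC}$ and for conflicts about named individuals. Conflicts about unnamed objects are not minimized in their semantics, so even a consistent ontology can lose classical consequences.

We introduce assumptions that count conflicts. We prove that the resulting stable extensions are correct and complete when conflicts in finitely many concepts are minimized over *all* objects. This holds for every first-order knowledge base over countable interpretations, with either varying or fixed domains. For varying domains a finite framework suffices, and it is computable for $\mathcal{SROIQ}$ with two-valued roles. If conflicts in roles are minimized as well, entailment is $\Pi^1_2$-complete in a fragment of $\mathcal{SROIQ}$. No effective argumentation system then captures it by stable extensions, but for knowledge bases with a three-valued model we capture it by semi-stable extensions.

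## Introduction

Ontologies assembled from independent sources often contradict each other. The paraconsistent logic LP tolerates this by allowing a statement to be both true and false. Its non-monotonic version LPm (Priest 1991) admits only interpretations with a minimal set of such conflicts. One aim of the minimization is that consistent knowledge keeps its classical consequences.

Qiao and Roos (2014) gave an argumentation system for a conflict-minimal version of $\mathcal{ALC}$. An argument closes a tableau using assumptions of the form "the assertion $a:C$ is not a conflict". Their main theorem says that a proposition holds in all conflict-minimal interpretations iff every stable extension supports it. They left $\mathcal{SROIQ}$ for future work.

Their ordering only takes named individuals into account. An object required by an existential restriction may therefore carry any conflict at no cost. It does not help to assume that such an object is free of conflicts, because it may coincide with an object whose conflict is unavoidable. Our assumptions instead bound *how many* objects have conflicts of a given kind. We obtain the following results.

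1. The characterization by stable extensions holds when conflicts in finitely many concepts are minimized over all objects, for arbitrary first-order knowledge bases over countable interpretations (Theorem 1). The named-individual semantics is a special case of the same theorem. So is parallel circumscription of finitely many unary predicates, with all non-unary predicates varying.
2. When interpretations with different domains are compared, as they are by Qiao and Roos, a finite framework suffices. It is computable for $\mathcal{SROIQ}$ with two-valued roles (Theorem 2).
3. The restriction to concepts cannot be dropped. With conflicts in roles, no effective system is correct and complete under the stable semantics (Theorem 3). The semi-stable semantics handles conflicts of every arity, provided the knowledge base has a three-valued model (Theorem 4).

The next section fixes the logic, and the one after it defines the arguments. Three sections of proofs follow. We end with earlier work and conclusions.

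## Paraconsistent knowledge bases

**The language.** We use a countable signature of predicates and individual names. A three-valued interpretation $I=\langle O,\pi\rangle$ maps each name to an object and each $n$-ary predicate $P$ to a pair $\langle P^+,P^-\rangle$ with $P^+\cup P^-=O^n$. Unless stated otherwise, $O$ is finite or countably infinite.

We regard $I$ as a classical structure for the predicates $P^+$ and $P^-$, and always presuppose the axioms $\forall\bar x\,(P^+(\bar x)\lor P^-(\bar x))$. A *proposition* is any first-order sentence about this structure, with two-valued equality. A *knowledge base* $\Sigma$ is any set of propositions.

Description logics fit this format through the usual translation (see Maier, Ma and Hitzler 2013). A concept $C$ yields classical concepts $C^+$ and $C^-$:

| concept | positive part | negative part |
|---|---|---|
| $\neg C$ | $C^-$ | $C^+$ |
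| $C\sqcap D$ | $C^+\sqcap D^+$ | $C^-\sqcup D^-$ |
| $\exists R.C$ | $\exists R^+.C^+$ | $\forall R^+.C^-$ |
| ${\ge}n\,R.C$, $n\ge1$ | ${\ge}n\,R^+.C^+$ | ${\le}(n-1)\,R^+.\neg C^-$ |

The operators $\sqcup$, $\forall$ and $\le$ are defined by duality. Nominals, $\exists R.\mathit{Self}$, $\top$ and $\bot$ are two-valued. Qiao and Roos allow conflicts in $\top$ and $\bot$. Their versions can be represented by two atomic concepts that are declared everywhere true and everywhere false, respectively.

The assertion $a:C$ means $C^+(a)$. The inclusion $C\sqsubseteq D$ is material: it means $\forall x\,(C^-(x)\lor D^+(x))$. Our positive results also allow the inclusion of Patel-Schneider (1989), which says that $C^+\subseteq D^+$ and $D^-\subseteq C^-$. Until the section on role conflicts, roles are two-valued and role axioms have their classical meaning.

**Semantic tableaux.** We fix any sound and complete tableau calculus for first-order logic with equality. The labels "at least true" and "at least false" of a tableau for LP correspond to $P^+$ and $P^-$.

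**Conflict-minimal interpretations.** We treat the choice of what is minimized as a parameter.

**Definition 1.** Let $\Gamma$ be a set of formulas, called *conflict patterns*. The conflicts of $I$ are
$$\mathrm{Conf}(I)=\{(\gamma,\bar o)\mid \gamma\in\Gamma,\ I\models\gamma(\bar o)\}.$$
The set $\Gamma$ is *monadic* if it consists of sentences and of finitely many formulas with one free variable.

Write $\gamma_P(\bar x)$ for $P^+(\bar x)\land P^-(\bar x)$. Three choices are of particular interest.

- $\Gamma_{\rm name}$ contains the sentences $\gamma_A(a)$, for atomic concepts $A$ and names $a$.
- $\Gamma_{\rm con}$ contains the formulas $\gamma_A(x)$, for a signature with finitely many atomic concepts $A$.
- $\Gamma_{\rm all}$ contains $\gamma_P(\bar x)$ for every predicate $P$, including roles.

The first two are monadic.

**Definition 2.** In the *free order*, $J\le I$ iff $\mathrm{Conf}(J)\subseteq\mathrm{Conf}(I)$. The *fixed order* also requires equal domains. We write $J<I$ if $J\le I$ and the inclusion is strict.

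A model $I$ of $\Sigma$ is *conflict-minimal*, or just *minimal*, if $\Sigma$ has no model $J<I$. We write $\Sigma\models_{\min}\varphi$ if all minimal models of $\Sigma$ satisfy $\varphi$.

Both conventions about domains occur in work on LPm (see Crabbé 2011). Qiao and Roos use the free order with $\Gamma_{\rm name}$. The fixed order with patterns $P^+(x)$ gives parallel circumscription of unary predicates. There, a unary predicate is held fixed by making both it and its negation patterns, and a name $a$ is held fixed by the pattern $x=a$.

For the free order, countability is no restriction. Every structure has a countable elementary substructure, and passing to it adds no conflicts. Moreover, under the free order with $\Gamma_{\rm con}$, a classically consistent ontology has exactly its two-valued models as minimal models. This fails for $\Gamma_{\rm name}$.

**Example 1.** Let $\Sigma_0=\{a:\exists R.(\neg C\sqcap(C\sqcup D))\}$ and $\varphi=a:\exists R.D$. Then $\Sigma_0$ is consistent and classically entails $\varphi$. With $\Gamma_{\rm name}$ it does not entail $\varphi$, since the only successor of $a$ may be an unnamed object at which $C$ is a conflict and $D$ is false.

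Read literally, the definitions of Qiao and Roos also permit the assumption that $x:C$ is not a conflict, where $x$ is the witness introduced by the tableau. This would give $\varphi$ an unattacked argument. Their theorem must therefore be read as excluding assumptions about such witnesses.

In expressive logics, minimal models need not exist.

**Example 2.** The axioms $\top\sqsubseteq C\sqcap\neg C\sqcap\exists R.\top\sqcap{\le}1\,R^{-1}.\top$ and $a:\forall R^{-1}.\bot$ force infinitely many conflicts. Every model has an isomorphic copy on a proper subset of its domain. So no model is minimal in the free order with $\Gamma_{\rm con}$.

This defect disappears if a mere renaming of objects does not count as an improvement.

**Definition 3.** Write $J\preceq I$ if $J'\le I$ for some isomorphic copy $J'$ of $J$. A model $I$ of $\Sigma$ is *weakly minimal* if $I\preceq J$ holds for every model $J\preceq I$ of $\Sigma$.

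## Arguments for conclusions about unnamed objects

The following example shows what an assumption has to express.

**Example 3.** Use the free order with $\Gamma_{\rm con}$, and continue Example 1. Now $\Sigma_0\models_{\min}\varphi$.

The set $\Sigma_1=\Sigma_0\cup\{b:C,\ b:\neg C\}$ does not entail $\varphi$, because the successor of $a$ may be $b$. Assuming that the successor has no conflict would thus be incorrect.

The set $\Sigma_2=\Sigma_1\cup\{b:D\}$ entails $\varphi$ again. In its minimal models *at most one object has a conflict in $C$*. So the successor is either $b$ or free of conflicts, and in both cases it belongs to $D$.

Let $\Gamma$ be monadic. A *type* is a set of patterns with one free variable. The type $\mathrm{tp}_I(o)$ consists of those that hold of $o$. An object is *conflicting* if its type is non-empty.

An *up-set* is a set of types closed under supersets, and a *down-set* is one closed under subsets. We write ${\uparrow}t$ and ${\downarrow}t$ for those generated by $t$, and $U_*$ for the up-set of all non-empty types.

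For a set $S$ of types, $n_I(S)\in\mathbb N\cup\{\omega\}$ is the number of objects with type in $S$. For $k\in\mathbb N$, let $[S\le k]$ be the proposition saying that this number is at most $k$.

**Definition 4.** For the free order, the set $\Omega$ of *assumptions* contains

- $\neg\gamma$ for every sentence $\gamma\in\Gamma$, and
- $[U\le k]$ for every up-set $U\subseteq U_*$ and every $k$.

There is one *guard*, namely the set $\{[U_*\le k]\mid k\in\mathbb N\}$.

For the fixed order, $\Omega$ contains

- $\neg\gamma$ for every sentence $\gamma\in\Gamma$,
- $[U\le k]$ for every up-set $U$ and every $k$, and
- $\neg[D\le k]$ for every down-set $D$ and every $k$.

For each pair of types $s\subsetneq t$ there is a guard $\{[{\downarrow}s\le k],\,[{\uparrow}t\le k]\mid k\in\mathbb N\}$.

In a tableau, $[U\le k]$ applies to a branch on which $k+1$ individuals each display the conflicts of some type in $U$. It splits the branch according to which two of them are equal. For $k=0$ it closes the branch, just as the weak closure of Qiao and Roos does. The guards serve to exclude situations like Example 2.

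**Definition 5.** An *ordinary argument* is a pair $(\Delta,\psi)$ such that

- $\Delta$ is a finite subset of $\Omega$,
- $\psi$ is the query $\varphi$, an assumption, or a negated assumption, and
- some tableau for $\Sigma\cup\Delta\cup\{\neg\psi\}$ closes.

We say that it *supports* $\psi$, and we identify $\neg\neg\alpha$ with $\alpha$. The arguments of the framework $AF(\Sigma,\varphi)$ are the ordinary arguments and the guards. The attacks are as follows.

- $(\Delta,\neg\alpha)$ attacks $(\Delta',\psi)$ if $\alpha\in\Delta'$.
- $(\Delta,\psi)$ attacks every guard that contains $\psi$.
- Every guard attacks itself.

In Example 3, $\Sigma_2$ yields the argument $(\{[{\uparrow}\{\gamma_C\}\le1]\},\varphi)$.

We evaluate frameworks as in Dung (1995). A set of arguments is *conflict-free* if it attacks none of its own members. A conflict-free set is *admissible* if it attacks all its attackers, and *stable* if it attacks every argument outside it. A maximal admissible set is *preferred*. Every stable extension is preferred.

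## Correctness and completeness proofs

Let $\Omega(I)$ be the set of assumptions true in $I$. For $\Delta\subseteq\Omega$, let $\mathrm{Arg}(\Delta)$ be the set of ordinary arguments whose assumptions lie in $\Delta$. We call $\Delta$ *consistent* if $\Sigma\cup\Delta$ has a model.

**Theorem 1 (correctness and completeness).** *Let $\Sigma$ be a knowledge base, $\varphi$ a proposition and $\Gamma$ a monadic set of patterns. For both orders, over countable interpretations:*

1. *$\Sigma\models_{\min}\varphi$ iff every stable extension of $AF(\Sigma,\varphi)$ supports $\varphi$.*
2. *All weakly minimal models of $\Sigma$ satisfy $\varphi$ iff every preferred extension supports $\varphi$.*
3. *If $\Sigma$ has a model, the stable (preferred) extensions are exactly the sets $\mathrm{Arg}(\Omega(I))$ with $I$ minimal (weakly minimal). For every model $I$ there is a weakly minimal model $J\preceq I$.*

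The proof rests on three lemmas. The first is the familiar link between extensions and maximal consistent sets, adapted to guards. It does not depend on the particular choice of assumptions and guards.

**Lemma 1.** *Suppose that $\Sigma$ has a model. The preferred extensions are the sets $\mathrm{Arg}(\Delta)$ with $\Delta$ maximal consistent. Such an extension supports $\varphi$ iff $\Sigma\cup\Delta\models\varphi$. It is stable iff $\Sigma\cup\Delta$ entails a member of every guard.*

**Proof.** By compactness and the choice of the calculus, $\mathrm{Arg}(\Delta)$ supports a permitted conclusion iff $\Sigma\cup\Delta$ entails it.

Let $\Delta$ be maximal consistent. Consistency makes $\mathrm{Arg}(\Delta)$ conflict-free. By maximality, it supports $\neg\alpha$ for every $\alpha\in\Omega\setminus\Delta$, so it attacks every ordinary argument outside it. Since guards attack only themselves, it is admissible. It is stable iff it also attacks every guard.

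Now let $E$ be admissible. Then $E$ contains no guard. Suppose that the assumptions used in $E$ include a finite inconsistent set $\Delta_0$. As $\Sigma$ has a model, we can pick $\alpha\in\Delta_0$. The argument $(\Delta_0\setminus\{\alpha\},\neg\alpha)$ attacks $E$, so $E$ attacks it on one of its assumptions. That assumption is also used in $E$, so $E$ attacks itself, which is impossible.

By compactness and Zorn's lemma, $E\subseteq\mathrm{Arg}(\Delta)$ for some maximal consistent $\Delta$. Finally, different maximal consistent sets give incomparable sets of arguments, because $(\{\alpha\},\alpha)$ is an argument for every assumption $\alpha$. $\Box$

The second lemma shows that the assumptions describe the order exactly, up to isomorphism.

**Lemma 2.** *$I\preceq J$ iff $\Omega(J)\subseteq\Omega(I)$.*

**Proof.** The inclusion $\Omega(J)\subseteq\Omega(I)$ amounts to three conditions:

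- every sentence of $\Gamma$ that is true in $I$ is true in $J$;
- $n_I(U)\le n_J(U)$ for the up-sets used in $\Omega$;
- for the fixed order, $n_J(D)\le n_I(D)$ for all down-sets $D$.

These follow from $I\le J$ and are invariant under isomorphism. This proves one direction.

Conversely, assume the conditions. Let $S$ be $U_*$ for the free order, and the set of all types for the fixed order. We construct an injection $f$ from the objects of $I$ with type in $S$ to the objects of $J$, such that $\mathrm{tp}_I(o)\subseteq\mathrm{tp}_J(f(o))$.

Put $V=\{t\in S\mid n_J({\uparrow}t)<\omega\}$. This is an up-set, and $n_I(V)\le n_J(V)<\omega$. Take any set $X$ of objects of $I$ with types in $V$, and let $U\subseteq V$ be the up-set generated by their types. The members of $X$ together have $n_J(U)$ permitted images, and
$$|X|\le n_I(U)\le n_J(U).$$
Hall's marriage theorem therefore defines $f$ on the finitely many objects with type in $V$.

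Each remaining object has infinitely many permitted images. We enumerate these objects and give each in turn an unused image. This completes $f$.

For the free order, rename each conflicting object $o$ of $I$ to $f(o)$, and all other objects to new ones. The resulting copy $I'$ satisfies $I'\le J$.

For the fixed order, repeat the construction with $I$ and $J$ exchanged and the order on types reversed. The condition on down-sets gives an injection $g$ from $J$ to $I$ with $\mathrm{tp}_I(g(o))\subseteq\mathrm{tp}_J(o)$. The Cantor–Bernstein construction yields a bijection from $I$ to $J$ that agrees at every point with $f$ or with $g^{-1}$. Renaming along it gives a copy $I'\le J$. $\Box$

The third lemma shows that the guards separate minimal models from models that are only weakly minimal.

**Lemma 3.** *A model $I$ of $\Sigma$ is minimal iff it is weakly minimal and satisfies a member of every guard.*

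**Proof.** ($\Rightarrow$) Let $J\preceq I$ be a model. It has a copy $J'\le I$, and minimality gives $\mathrm{Conf}(J')=\mathrm{Conf}(I)$. Hence $I\preceq J$, and $I$ is weakly minimal.

Suppose that $I$ satisfies no member of some guard. For the free order, some non-empty type then has infinitely many objects. Renaming these objects onto a proper subset of themselves gives a copy $I'<I$.

For the fixed order, there are types $s'\subseteq s\subsetneq t\subseteq t'$ whose sets of objects $O_{s'}$ and $O_{t'}$ are both infinite. Pick $o\in O_{t'}$. Take a permutation that maps $O_{t'}$ onto $O_{t'}\setminus\{o\}$, maps $O_{s'}$ onto $O_{s'}\cup\{o\}$, and fixes all other objects. In the resulting copy the type of $o$ has dropped to $s'$, and no other type has changed. Both cases contradict minimality.

($\Leftarrow$) Suppose that $J<I$ is a model. Weak minimality and Lemma 2 give $\Omega(J)=\Omega(I)$. So $I$ and $J$ agree on the sentences of $\Gamma$ and on all counts used in $\Omega$.

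For the free order, $I$ has finitely many conflicts of the form $(\gamma,o)$. Their number is $\sum_\gamma n_I({\uparrow}\{\gamma\})$, which is the same for $J$. This contradicts $\mathrm{Conf}(J)\subsetneq\mathrm{Conf}(I)$.

For the fixed order, some object has type $s$ in $J$ and type $t\supsetneq s$ in $I$. On passing from $I$ to $J$, the set of objects with type in ${\uparrow}t$ strictly shrinks, and the set of objects with type in ${\downarrow}s$ strictly grows. By the guard for $(s,t)$, one of these sets is finite in $I$. Its size therefore changes, a contradiction. $\Box$

**Proof of Theorem 1.** If $\Sigma$ has no model, $(\varnothing,\varphi)$ is an unattacked argument. It lies in all preferred and stable extensions, and both equivalences hold. So assume that $\Sigma$ has a model.

By the Löwenheim–Skolem theorem, every consistent set is contained in $\Omega(J)$ for a countable model $J$. By Lemma 2, a model $I$ is therefore weakly minimal iff $\Omega(I)$ is maximal consistent. Moreover, for a maximal consistent $\Delta$, the models of $\Sigma\cup\Delta$ are exactly the models $I$ of $\Sigma$ with $\Omega(I)=\Delta$. Lemma 1 now gives the claims about preferred extensions.

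Each member of a guard is an assumption or a negated assumption, so all models of $\Sigma\cup\Delta$ agree on it. By Lemmas 1 and 3, all these models are minimal if $\mathrm{Arg}(\Delta)$ is stable, and none is minimal otherwise. This gives the claims about stable extensions.

Finally, given a model $I$, extend $\Omega(I)$ to a maximal consistent set $\Omega(J)$. Then $J$ is weakly minimal, and $J\preceq I$ by Lemma 2. $\Box$

Like Qiao and Roos, we may discard irrelevant arguments. Let $\mathscr A$ contain the guards and all arguments for $\varphi$, and be closed under taking attackers. A subset of $\mathscr A$ is admissible in $\mathscr A$ iff it is admissible in the whole framework. For maximal consistent $\Delta$, the set $\mathrm{Arg}(\Delta)\cap\mathscr A$ attacks the same members of $\mathscr A$ as $\mathrm{Arg}(\Delta)$ does. These intersections are thus the preferred extensions of $\mathscr A$, and parts 1 and 2 hold for $\mathscr A$ too.

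For the free order with $\Gamma_{\rm name}$, the counting assumptions are tautologies and the guard is always defeated. What remains is the characterization of Qiao and Roos, read as in Example 1.

## Finite argumentation frameworks

In this section we use the free order with $\Gamma_{\rm con}$. Let $\Omega_M$ consist of the assumptions $[U\le k]$ with $k\le M$. Let $AF_M(\Sigma,\varphi)$ be the framework obtained by restricting both the assumptions and the guard to $\Omega_M$. It is finite.

We call $M$ a *bound* for $\Sigma$ if no minimal model of $\Sigma$ has more than $M$ conflicting objects.

**Theorem 2.** *For the free order with $\Gamma_{\rm con}$:*

1. *Every $\Sigma$ has a bound. For every bound $M$, we have $\Sigma\models_{\min}\varphi$ iff every stable extension of $AF_M(\Sigma,\varphi)$ supports $\varphi$.*
2. *Let $\Sigma\cup\{\varphi\}$ be a finite $\mathcal{SROIQ}$ knowledge base with two-valued roles, where $\varphi$ is an assertion or a concept inclusion. Then a bound $M$ for $\Sigma$ and the framework $AF_M(\Sigma,\varphi)$ are computable.*
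3. *For an $\mathcal{ALC}$ knowledge base with $\ell$ subconcepts, over a signature with $m$ names, $3^\ell+m$ is a bound. Every weakly minimal model is then minimal.*

Part 2 uses two published results about $C^2$, the two-variable fragment of first-order logic with counting quantifiers.

- **Translation** (Kazakov 2008, by elimination of complex role inclusions). From a classical $\mathcal{SROIQ}$ knowledge base $K$ one can compute a constant-free $C^2$ sentence $\chi_K$ with the following property. An interpretation of the concept names of $K$ on a given domain expands to a model of $K$ iff it expands to a model of $\chi_K$.
- **Decidability** (Lutz and Manière 2024). Given $C^2$ sentences $\chi,\psi$ and a tuple of unary predicates, it is decidable whether $\psi$ holds in every model of $\chi$ in which the tuple is inclusion-minimal among models with the same domain. In particular, $C^2$ satisfiability is decidable.

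**Proof.** (1) By Lemma 3, a minimal model $I$ has a vector $(n_I(\{t\}))_{t\in U_*}$ of natural numbers. These vectors form an antichain. Indeed, if the vector of $J$ lies strictly below that of $I$, some copy of $J$ is strictly below $I$. By Dickson's lemma there are finitely many such vectors, so a bound $M$ exists.

If $\Sigma$ has no model, argue as in Theorem 1. Otherwise, let $I$ be a model with at most $M$ conflicting objects, and put $\Omega_M(I)=\Omega(I)\cap\Omega_M$. This set entails $\Omega(I)$. By Lemma 2, a model $J$ satisfies it iff $J\preceq I$, and every such $J$ again has at most $M$ conflicting objects.

Hence $\Omega_M(I)$ is maximal consistent in $\Omega_M$ iff $I$ is weakly minimal. By Lemma 3, this holds iff $I$ is minimal. The restricted guard requires precisely that there be at most $M$ conflicting objects. So the models of the maximal consistent sets that defeat the guard are exactly the minimal models, and Lemma 1 applies.

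(2) Let $K$ be the classical translation of $\Sigma$, with the axioms $\top\sqsubseteq A^+\sqcup A^-$ and definitions $\mathit{Ab}_A\equiv A^+\sqcap A^-$. Let $\chi'$ say that

- $\chi_K$ holds relativized to a new non-empty unary predicate $\mathit{Dom}$;
- every $\mathit{Ab}_A$ is contained in $\mathit{Dom}$;
- a new binary predicate is an injective, non-surjective function from the complement of $\mathit{Dom}$ to itself.

This is expressible in $C^2$. We minimize the predicates $\mathit{Ab}_A$.

A model of $\chi'$ gives a possibly uncountable model $I$ of $\Sigma$, together with infinitely many spare objects. Every model of $\Sigma$ arises in this way. We claim that the model of $\chi'$ is $\mathit{Ab}$-minimal iff $\Sigma$ has no countable model $J$ with $\mathrm{Conf}(J)\subsetneq\mathrm{Conf}(I)$.

A smaller model of $\chi'$ yields such a $J$ by passing to a countable elementary substructure. Conversely, such a $J$ fits into the same universe. Keep its conflicting objects, and move its other objects to spare ones, leaving infinitely many unused. This proves the claim.

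If no such $J$ exists, a countable elementary substructure of $I$ has the same conflicts as $I$ and is minimal. So $M$ is a bound iff all $\mathit{Ab}$-minimal models of $\chi'$ satisfy $\exists^{\le M}x\,\bigvee_A\mathit{Ab}_A(x)$. This is decidable, and by (1) a search through $M=0,1,2,\dots$ terminates.

It remains to decide which of finitely many pairs $(\Delta,\psi)$ are arguments. Assumptions are $C^2$ sentences about concept names. The negation of $\varphi$ can be added to $K$ as a classical assertion, about a new name if $\varphi$ is an inclusion. Each test is therefore an instance of $C^2$ satisfiability.

(3) Let $I$ be a model. Call two objects equivalent if every subconcept of $\Sigma$ has the same truth value at both. Keep the named objects and one object from each class, with their values for the atomic concepts. Put an $R$-edge from $o$ to $o'$ iff $I$ has an $R$-edge from the class of $o$ to the class of $o'$. Call the result $J$.

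By induction, all subconcepts keep their truth values. The Boolean cases are immediate. For $\exists R.C$, a successor of $o$ in $C^+$ in $I$ has a representative that is a successor in $J$. Conversely, a successor in $C^+$ in $J$ shows that some object equivalent to $o$, and hence $o$ itself, lies in $(\exists R.C)^+$ in $I$. The negative part is handled in the same way, using successors outside $C^-$.

Thus $J\le I$ is a model with at most $3^\ell+m$ objects. If $I$ is weakly minimal, then $I\preceq J$, so $I$ has at most that many conflicting objects. By Lemma 3 it is minimal. $\Box$

For arbitrary finite first-order knowledge bases, no bound can be computed. Add $\forall x\,\gamma_A(x)$, with $A$ new, to a classical sentence. A smallest finite model of the sentence, if there is one, then gives a minimal model. A computable bound would thus decide finite satisfiability, contradicting Trakhtenbrot's theorem.

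## Conflicts in roles

Qiao and Roos observe that disjointness axioms can make roles inconsistent. We now let roles be three-valued and read $\mathrm{Dis}(R,S)$ as $\forall xy\,(R^-(x,y)\lor S^-(x,y))$. Concepts still refer to $R^+$, as in the table above. The logic $\mathcal{ALCIF}$ extends $\mathcal{ALC}$ by inverse and functional roles.

Call an argumentation system *arithmetical* if it assigns a framework on natural numbers to each finite $\Sigma$ and each $\varphi$, such that being an argument, attacking, and supporting $\varphi$ are arithmetically definable, uniformly in $\Sigma$ and $\varphi$. This covers every system whose arguments and attacks are established by finite, mechanically checkable derivations.

**Theorem 3.** *For $\Gamma_{\rm all}$ and either order, over countable interpretations, minimal entailment of assertions from finite knowledge bases is $\Pi^1_2$-complete for $\mathcal{ALCIF}$ with role disjointness. No arithmetical argumentation system is correct and complete for it under the stable semantics.*

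**Proof.** In an arithmetical system, "every stable extension supports $\varphi$" is a $\Pi^1_1$ statement. No $\Pi^1_2$-complete set is $\Pi^1_1$, so the second claim follows from the first.

Entailment says that for every model $I$ of $\Sigma\cup\{\neg\varphi\}$ on a set of even numbers, there is a model $J<I$ of $\Sigma$ on a set of natural numbers. This is a $\Pi^1_2$ statement.

*A hard problem.* A tiling system consists of a finite set $\mathcal D$ of tiles, horizontal and vertical compatibility relations $H$ and $V$, subsets $\mathcal D_0,\mathcal D_\infty\subseteq\mathcal D$, and a map $\lambda:\mathcal D\to\{0,1\}$. For $X\in\{0,1\}^{\mathbb N}$, an *$X$-tiling* is a compatible tiling $\tau$ of $\mathbb N^2$ such that

- $\tau(0,0)\in\mathcal D_0$,
- $\lambda(\tau(i,0))=X(i)$ for all $i$, and
- infinitely many positions carry a tile from $\mathcal D_\infty$.

It is $\Pi^1_2$-hard to decide whether every $X$ has an $X$-tiling. To see this, write a $\Pi^1_2$ property of a number $e$ in Kleene normal form
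$$\forall X\in\{0,1\}^{\mathbb N}\ \exists f\in\mathbb N^{\mathbb N}\ \forall n\ \rho(e,X{\restriction}n,f{\restriction}n),$$
with $\rho$ decidable. A nondeterministic Turing machine with $X$ on a read-only track can guess $f$ one value at a time. It enters a special state after each successful test of $\rho$, and halts after a failed one. The property holds iff for every $X$ some run enters that state infinitely often. The standard encoding of successive configurations as rows of tiles (see Harel 1986) gives the required system.

*The knowledge base.* Let each of $G,B,L,Y,Z$ and $T_d$ (for $d\in\mathcal D$) abbreviate a concept $\exists r.\top$, with a separate role $r$ for each. These concepts are two-valued and can be given any extensions without creating conflicts. The atomic concepts are $A_*,A_0,A_1$ and $F$. We write $!A$ for $A\sqcap\neg A$. With further roles $h,v,u,w$, put
$$\mathit{Err}=\exists u.(\exists h.\exists v.Y\sqcap\exists v.\exists h.\neg Y),$$
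$$\mathit{Run}=\Big(\bigsqcup_{d\in\mathcal D_0}T_d\Big)\sqcap\exists w.Z\sqcap\forall w^{-1}.\bot .$$
The knowledge base $\Sigma$ consists of the following axioms.

1. $\mathrm{Dis}(h,h)$, $\mathrm{Dis}(v,v)$, and functionality of $h,v,h^{-1},v^{-1},w^{-1}$.
2. $a:G\sqcap B\sqcap L\sqcap{!A_*}$ and $G\sqsubseteq\exists h.G\sqcap\exists v.G$.
3. $B\sqsubseteq\forall h.B\sqcap\forall v^{-1}.\bot\sqcap({!A_0}\sqcup{!A_1})$ and $L\sqsubseteq\forall v.L\sqcap\forall h^{-1}.\bot$.
4. $T_d\sqcap T_{d'}\sqsubseteq\bot$ for $d\ne d'$, and for every $d$, both $B\sqcap T_d\sqsubseteq{!A_{\lambda(d)}}$ and
$$T_d\sqsubseteq\exists h.\Big(\bigsqcup_{(d,d')\in H}T_{d'}\Big)\sqcap\exists v.\Big(\bigsqcup_{(d,d')\in V}T_{d'}\Big).$$
5. $Z\sqsubseteq\exists w.Z\sqcap\bigsqcup_{d\in\mathcal D_\infty}T_d$.
6. $a:{!F}\sqcup\mathit{Err}\sqcup\mathit{Run}$.

By axiom 1, every $h$-edge and every $v$-edge is a conflict. Let $\varphi=a:\mathit{Err}\sqcup\mathit{Run}$. We show that $\Sigma\models_{\min}\varphi$ iff every $X$ has an $X$-tiling.

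*Suppose that some $X$ has no $X$-tiling.* Let $I$ be the grid $\mathbb N^2$, with $a=(0,0)$ and with $h,v$ the two successor relations. Let $G$ be the whole grid, $B$ the bottom row and $L$ the left column. Let $Y,Z,u,w$ and all $T_d$ be empty. Put conflicts in $A_*$ and $F$ at the origin, and in $A_{X(i)}$ at $(i,0)$. Apart from these and the grid edges, $I$ has no conflicts. It satisfies $\Sigma$ but not $\varphi$.

Suppose that $J<I$ is a model. The conflict in $A_*$ forces $a$ to denote the origin in $J$. All $h$- and $v$-edges of $J$ are grid edges, so axiom 2 forces every grid edge to be present. Axiom 3 then forces all conflicts in $A_0$ and $A_1$ to be present. The missing conflict must be the one in $F$, so $a$ satisfies $\mathit{Err}$ or $\mathit{Run}$ in $J$.

The concept $\mathit{Err}$ is empty, because $h$ and $v$ commute in the grid. So $a$ satisfies $\mathit{Run}$, and axiom 4 yields a tiling of the grid whose bottom row spells $X$. By axiom 5, an infinite $w$-path leads from $a$ through $Z$. It repeats no object, because $w^{-1}$ is functional and $a$ has no $w$-predecessor.

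Every object in $Z$ carries a tile from $\mathcal D_\infty$. It therefore has an $h$-edge and lies in the grid. We have found an $X$-tiling, a contradiction. Hence $I$ is minimal, and $\Sigma\not\models_{\min}\varphi$.

*Suppose that every $X$ has an $X$-tiling.* Let $I$ be a model that does not satisfy $\varphi$. By axiom 6, it has a conflict in $F$. We make $F$ false everywhere and make $\varphi$ true, keeping the domain and adding no conflict. This shows that $I$ is not minimal in either order.

If some object $o$ has an $hv$-successor $o'$ and a different $vh$-successor, put $u=\{(a,o)\}$ and $Y=\{o'\}$. Then $a$ satisfies $\mathit{Err}$, and no other axiom is affected.

Otherwise, $h$ and $v$ are commuting functions on $G$. Define $p(i,j)=v^j(h^i(a))$. By axioms 1–3, exactly $i$ backward $h$-steps and exactly $j$ backward $v$-steps are possible from $p(i,j)$. So $p$ is injective.

Choose $X(i)$ such that $p(i,0)$ has a conflict in $A_{X(i)}$. Copy an $X$-tiling along $p$, and leave all other objects without a tile. Axiom 4 holds, since $p(i,j)\in B$ only if $j=0$. Let $Z$ consist of the infinitely many objects other than $a$ with a tile from $\mathcal D_\infty$. Let $w$ be a chain that starts at $a$ and lists $Z$ without repetition. Then all axioms hold, and $a$ satisfies $\mathit{Run}$. $\Box$

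The obstacle lies in the stable semantics. The *range* of a set of arguments consists of its members and the arguments it attacks. An admissible set with maximal range is *semi-stable* (Caminada 2006).

**Theorem 4.** *Let $\Sigma$ have a model, and let $\Gamma$ be any set of patterns. For either order, over countable interpretations, and for every $\varphi$, the framework constructed below satisfies: $\Sigma\models_{\min}\varphi$ iff every semi-stable extension supports $\varphi$. For finite $\Sigma$ and $\Gamma$, its arguments and attacks are uniformly recursively enumerable.*

**Proof.** Call a model of $\Sigma$ *placed* if its domain is a subset of $\mathbb N$ and only even numbers occur in its conflicts. Every model has a placed copy. If $I$ is placed and $J<I$, then $J$ has a placed copy that is still strictly below $I$. For the fixed order, take $J$ itself. For the free order, move the objects that occur in no conflict to odd numbers. We may therefore restrict attention to placed models.

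Add a two-valued predicate $\mathit{Dom}$ and names $c_0,c_1,\dots$. Relativize $\Sigma$, $\varphi$ and the patterns to $\mathit{Dom}$. A *conflict sentence* says, for a pattern $\gamma$ and a tuple $\bar c$ of new names, that $\bar c$ lies in $\mathit{Dom}$ and satisfies $\gamma$.

Let $\Theta$ contain the relativized $\Sigma$ and state that

- $\mathit{Dom}$ is non-empty and contains the old names,
- the $c_i$ are pairwise distinct, and
- every conflict sentence involving an odd index is false.

Call a model $\mathfrak A$ of $\Theta$ *standard* if its universe is $\mathbb N$ and each $c_i$ denotes $i$. The restrictions $I_{\mathfrak A}$ of standard models to $\mathit{Dom}$ are exactly the placed models.

Apply Definition 5 to $\Theta$, with all sentences as assumptions and with the following guards:

- $\{\neg\delta\}$ for each conflict sentence $\delta$;
- for the fixed order only, $\{\mathit{Dom}(c_i)\}$ and $\{\neg\mathit{Dom}(c_i)\}$ for each $i$;
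- a *witness guard* $\{\neg\exists x\,\psi(x),\psi(c_0),\psi(c_1),\dots\}$ for each formula $\psi(x)$.

In addition, let every witness guard attack every ordinary argument. For finite $\Sigma$ and $\Gamma$, all of this can be enumerated effectively.

For standard $\mathfrak A$, let $E_{\mathfrak A}$ consist of the ordinary arguments whose assumptions hold in $\mathfrak A$. This set is conflict-free and attacks all other ordinary arguments and all witness guards, so it is admissible. Its range omits exactly the singleton guards whose sentence is false in $\mathfrak A$. Hence the range of $E_{\mathfrak B}$ contains that of $E_{\mathfrak A}$ iff $I_{\mathfrak B}\le I_{\mathfrak A}$.

Every admissible set $E$ is contained in some $E_{\mathfrak A}$. For $E=\varnothing$, this holds because $\Sigma$ has a model. Otherwise, as in Lemma 1, the assumptions of $E$ hold in some model of $\Theta$. Since $E$ must attack every witness guard, that model satisfies a member of each. By the Tarski–Vaught test, the objects named by the $c_i$ form an elementary substructure. Up to isomorphism, this is the required $\mathfrak A$.

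If $E\subsetneq E_{\mathfrak A}$, then $E$ has a strictly smaller range, because $E_{\mathfrak A}$ is conflict-free. The semi-stable extensions are therefore exactly the sets $E_{\mathfrak A}$ with $I_{\mathfrak A}$ minimal. Such a set supports the relativized query iff $I_{\mathfrak A}\models\varphi$. $\Box$

Each of these extensions describes an entire model. Theorem 4 is thus a semantic characterization, and by Theorem 3 it cannot be turned into a decision procedure.

## Related Works

The closest work is that of Qiao and Roos (2014), from whom we take the idea of closing tableau branches by assumptions about conflicts. Roos (2022) develops tableaux for constructing arguments in predicate logic, with defeasible rules instantiated by ground terms. Bondarenko et al. (1997) represent circumscription by ground assumptions in the setting of Herbrand models. Theorem 1 needs neither domain closure nor names for the objects. Apart from the guards, Lemma 1 is a version of known results (Cayrol 1995; Bondarenko et al. 1997; Heyninck and Arieli 2020). Using a self-attacking argument as a constraint is also a standard device.

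Geibinger and Tompits (2020) give sequent calculi for propositional LPm. Defects of the first-order minimality orderings were studied by Batens (2000) and Crabbé (2011). Straßer and Molick secure the existence of minimal models by comparing the cardinalities of their inconsistent parts. Weak minimality has the same purpose. Our main use of counting is different: counts over up-sets and down-sets, together with the guards, recover minimality under set inclusion itself.

Bonatti, Lutz and Wolter (2009) determine the complexity of circumscription in several description logics and show that minimizing roles leads to undecidability. The filtration in Theorem 2 follows their approach. Grimm and Hitzler (2009) give a tableau calculus for circumscribed $\mathcal{ALCO}$. Counting the instances of types is central to the work of Lutz and Manière (2024), whose theorem supplies the decision procedure behind part 2 of Theorem 2. What we add there is the finite argumentation framework.

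Schlipf (1987) proved $\Pi^1_2$-completeness for general first-order circumscription over countable models. Theorem 3 reaches this level inside a description logic, for both orders. Its proof combines recurring tilings (Harel 1986) with the saturation technique of Eiter and Gottlob (1995). Di Stefano et al. (2025) use saturation in a similar way to detect defects in a grid.

## Conclusions

With assumptions that count conflicts, stable extensions characterize conflict-minimal entailment over named and unnamed objects alike. Over countable interpretations this holds for all first-order knowledge bases, as long as the conflict patterns are monadic. For $\mathcal{SROIQ}$ with two-valued roles and the free order, the framework can be made finite and can be computed. Conflicts in roles put entailment beyond every effective system based on stable extensions, although semi-stable extensions still describe it for knowledge bases that have a model.

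We have not addressed efficiency. The finite frameworks can be very large, and a practical reasoner would have to generate only those counting assumptions that its open branches call for.

## References

Batens, D. 2000. Minimally abnormal models in some adaptive logics. *Synthese* 125.

Bonatti, P. A.; Lutz, C.; and Wolter, F. 2009. The complexity of circumscription in description logic. *Journal of Artificial Intelligence Research* 35:717–773.

Bondarenko, A.; Dung, P. M.; Kowalski, R. A.; and Toni, F. 1997. An abstract, argumentation-theoretic approach to default reasoning. *Artificial Intelligence* 93:63–101.

Caminada, M. 2006. Semi-stable semantics. In *Proc. COMMA*.

Cayrol, C. 1995. On the relation between argumentation and non-monotonic coherence-based entailment. In *Proc. IJCAI*.

Crabbé, M. 2011. Reassurance for the logic of paradox. *Review of Symbolic Logic* 4(3):479–485.

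Di Stefano, F.; Manière, Q.; Ortiz, M.; and Šimkus, M. 2025. Minimal model reasoning in description logics: Don't try this at home! In *Proc. KR*. arXiv:2508.05350.

Dung, P. M. 1995. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games. *Artificial Intelligence* 77:321–357.

Eiter, T., and Gottlob, G. 1995. On the computational cost of disjunctive logic programming: Propositional case. *Annals of Mathematics and Artificial Intelligence* 15.

Geibinger, T., and Tompits, H. 2020. Sequent-type calculi for systems of nonmonotonic paraconsistent logics. arXiv:2009.10246.

Grimm, S., and Hitzler, P. 2009. A preferential tableaux calculus for circumscriptive ALCO. In *Proc. RR*.

Harel, D. 1986. Effective transformations on infinite trees, with applications to high undecidability, dominoes, and fairness. *Journal of the ACM* 33(1).

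Heyninck, J., and Arieli, O. 2020. Simple contrapositive assumption-based argumentation frameworks. *International Journal of Approximate Reasoning* 121.

Kazakov, Y. 2008. RIQ and SROIQ are harder than SHOIQ. In *Proc. KR*.

Lutz, C., and Manière, Q. 2024. Adding circumscription to decidable fragments of first-order logic: A complexity rollercoaster. In *Proc. KR*. arXiv:2407.20822.

Maier, F.; Ma, Y.; and Hitzler, P. 2013. Paraconsistent OWL and related logics. *Semantic Web* 4(4).

Patel-Schneider, P. F. 1989. A four-valued semantics for terminological logics. *Artificial Intelligence* 38.

Priest, G. 1991. Minimally inconsistent LP. *Studia Logica* 50.

Qiao, W., and Roos, N. 2014. An argumentation system for reasoning with conflict-minimal paraconsistent ALC. arXiv:1404.7719.

Roos, N. 2022. A semantic tableau method for argument construction. arXiv:2209.04759.

Schlipf, J. S. 1987. Decidability and definability with circumscription. *Annals of Pure and Applied Logic* 35.

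Straßer, C., and Molick, S. Minimal inconsistency-tolerant logics: A quantitative approach. *Australasian Journal of Logic*.
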